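# The Best Guarantee in Multiproduct Price Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm sells $n$ products at constant marginal cost. Each period it posts prices, possibly below cost, and observes sales without noise. It knows that demand maximizes a quasilinear utility and that its slopes lie between two bounds with ratio $\kappa$. Profit need not be concave. Let $n$ grow, with a horizon that is long relative to $\ln^2 n$ but subexponential in $n$. We show that the largest share of informed monopoly profit that any strategy can guarantee converges to
$$\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big/\ln\frac{\kappa+3\sqrt\kappa}{3\sqrt\kappa+1}.$$
The same number is the limiting long-run share of a Bayesian firm under the least favorable prior. If demand need not maximize utility, the share falls to $4\sqrt\kappa/(1+\sqrt\kappa)^2$, and a memoryless linear rule attains it.

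## 1 Introduction

A retailer sets thousands of prices at once, and each of them affects the sales of other goods. It can experiment, but it will only ever try a negligible fraction of the possible combinations. How much of the monopoly profit can it count on finding?

Malladi (2025) gives a benchmark for one product. His firm knows that the slope of demand lies between two bounds with ratio $\kappa$, and it maximizes its guaranteed profit at every date. It ends up with at least $4\kappa/(1+\kappa)^2$ of the informed monopoly profit. The loss comes from caution: a patient firm with one product could try a fine grid of prices and lose almost nothing.

We show that with many products a loss is unavoidable, and we compute it. We keep the slope bounds and the noiseless observations, and suppose that demand maximizes a quasilinear utility. Prices below cost are allowed. A firm can then come within any fixed distance of the share $\rho(\kappa)$ after $O(\ln^2 n)$ periods. To guarantee any fixed larger share, it needs a horizon that is exponential in $n$. Between these two horizons, more patience leaves the guarantee asymptotically unchanged.

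The result also concerns firms that maximize expected profit. Such firms may stop learning too early (Rothschild, 1974). Aghion et al. (1991) argued that describing the outcome then requires the optimal learning strategy, which is rarely available. We obtain a sharp bound without solving for that strategy. For large $n$ and the horizons above, every Bayesian firm ends up with approximately the share $\rho(\kappa)$ or more of its expected monopoly profit, whatever its prior. For some priors, it earns approximately that share forever.

Finally, we measure what consumer theory is worth to the firm. If cross-price effects need not be symmetric, the limiting guarantee is $\rho_0(\kappa)=4\sqrt\kappa/(1+\sqrt\kappa)^2$. A variant of Malladi's linear rule attains it.

| Slope ratio $\kappa$ | 4 | 9 | 25 | 100 | large $\kappa$ |
|---|---|---|---|---|---|
| Malladi's strategy, one product | 64.0% | 36.0% | 14.8% | 3.9% | $\sim4/\kappa$ |
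| Best possible, many products, no symmetry | 88.9% | 75.0% | 55.6% | 33.1% | $\sim4/\sqrt\kappa$ |
| Best possible, many products, utility maximization | 93.5% | 85.1% | 72.8% | 57.1% | $\sim2/\ln\kappa$ |

The main new idea is an auxiliary objective built from consumers' willingness to pay to move between two bundles. It bounds profit from above, it is convex in one argument and concave in the other, and its gradient can be read from prices. Its saddle point tells the firm in what proportions to sell its products. A one-dimensional search then sets the scale.

**Outline.** Section 2 sets up the problem. Section 3 states and explains the main results. Section 4 drops utility maximization, and Section 5 discusses earlier work. Proofs are in Appendix A.

## 2 Model

A firm sells $n$ products. Marginal costs are constant and known, and prices are measured net of them. The unknown, persistent state is an *inverse demand system* $P:\mathbb R^n_+\to\mathbb R^n$.

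Fix bounds $\underline\tau<\overline\tau<0$ on the slope of demand. Let $\alpha=-1/\underline\tau$, $\beta=-1/\overline\tau$ and $\kappa=\beta/\alpha>1$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** *$P(0)\ge0$, $P(0)\neq0$, and for all $q,q'\in\mathbb R^n_+$,*
$$\Big|P(q)-P(q')+\tfrac{\beta+\alpha}{2}(q-q')\Big|\le\tfrac{\beta-\alpha}{2}\,|q-q'|.$$

**Assumption 2.** *$P=\nabla u$ for some function $u:\mathbb R^n_+\to\mathbb R$.*

Let $\Omega_n$ be the set of states satisfying both assumptions, and $\Omega_n^0$ the set satisfying Assumption 1.

*Demand* $D(p)$ at prices $p\in\mathbb R^n$ is the unique $q\ge0$ such that $P_i(q)\le p_i$ for all $i$, with equality when $q_i>0$. Under Assumption 2, it maximizes $u(q)-p\cdot q$. Some products may go unsold.

Let $r(q)=q\cdot P(q)$. Then $p\cdot D(p)=r(D(p))$ and $D(P(q))=q$. So the *informed monopoly profit* is $\pi^*(P)=\max_{q\ge0}r(q)$.

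In each period $t=1,2,\dots$, the firm posts $p_t\in\mathbb R^n$, observes $q_t=D(p_t)$ and earns $\pi_t=p_t\cdot q_t$. A strategy $\sigma$ maps histories measurably to prices and may use private randomization. With discount factor $\delta\in(0,1)$, its payoff is
$$\Pi(\sigma,P)=(1-\delta)\,\mathbb E\sum_{t\ge1}\delta^{t-1}\pi_t .$$
We call $1/(1-\delta)$ the *horizon*. The *best guarantee* on a state space $\Omega$ is
$$G(\Omega,\delta)=\sup_\sigma\ \inf_{P\in\Omega}\ \frac{\Pi(\sigma,P)}{\pi^*(P)} .$$

Put $k=\sqrt\kappa$. Replacing $P(q)$ by $cP(cq)$ changes the unit of quantity and leaves profits unchanged, so we normalize $\alpha=1/k$ and $\beta=k$. Define
$$\omega=\frac{k-1}{k+1},\qquad M=k-\frac1k,\qquad \lambda=\frac{k(k+3)}{3k+1},\qquad \rho=\frac{\omega}{\ln\lambda},\qquad \rho_0=1-\omega^2 .$$
Constants $C$, and those implicit in $O(\cdot)$, depend only on $\kappa$ in what follows.

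### 2.1 Discussion

#### 2.1.1 What the firm knows

With one product, the inequality in Assumption 1 says that demand has slope in $[\underline\tau,\overline\tau]$ wherever it is positive. This is Malladi's restriction, and Assumption 2 is then automatic.

With many products and a smooth utility function, the inequality says that the Hessian of $u$ has eigenvalues in $[-\beta,-\alpha]$. Goods may be substitutes or complements, and profit may have many local maxima. The condition $P(0)\ge0$ says that the first unit of each product, sold alone, is worth at least its cost. The firm need not know the size of the market.

#### 2.1.2 What the firm can do

A negative price is a price below marginal cost. The strategy in Section 3 may use such prices, and the resulting losses count in its payoff. The strategy in Section 4 never uses them.

#### 2.1.3 The objective

We measure guarantees ex ante and as a share of $\pi^*$. Malladi's firm maximizes a guaranteed level of profit, and does so after every history. Section 3.4.4 translates our result into levels. We do not claim sequential optimality.

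## 3 Optimal experimentation

### 3.1 The best guarantee

**Theorem 1.** *There is a constant $C$ such that, for all $n\ge1$ and $\delta\in(0,1)$,*
$$\rho-C\big[(1-\delta)\ln^2(2n)\big]^{1/5}\ \le\ G(\Omega_n,\delta)\ \le\ \rho+C\Big[\frac1n\ln\frac{2n}{1-\delta}\Big]^{1/2}.$$
*In particular, $G(\Omega_n,\delta_n)\to\rho$ as $n\to\infty$ whenever*
$$(1-\delta_n)\ln^2n\to0\qquad\text{and}\qquad \frac1n\ln\frac1{1-\delta_n}\to0. \tag{1}$$

For fixed $n$, a grid search shows that the best guarantee tends to one as $\delta\to1$. Theorem 1 shows that this limit is a poor guide when there are many products. Horizons of $\ln^3n$, $n^{100}$ and $e^{\sqrt n}$ periods all give the same limiting share $\rho<1$.

### 3.2 A strategy that attains it

For $w,x\in\mathbb R^n_+$, define a small and a large bundle,
$$q^-=w+\frac{x}{k+1},\qquad q^+=w+\frac{kx}{k+1}.$$
The *two-bundle strategy* first prices at cost for one period, to learn the size of the market. It then repeats the following step. It finds prices $p^-$ and $p^+$ close to $P(q^-)$ and $P(q^+)$, and makes small adjustments to $x$ and $w$ in the respective directions
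$$\frac{kp^+-p^-}{k+1}-\omega w\qquad\text{and}\qquad p^--p^++\omega x-Mw .$$
Finally, it tries a grid of multiples of the average $x$ and keeps the most profitable one. Appendix A gives the step sizes and stopping times.

**Proposition 1.** *For each $\varepsilon\in(0,1)$, the two-bundle strategy can be tuned so that, in every state $P\in\Omega_n$:*

1. *it experiments for at most $C\varepsilon^{-4}\ln^2(2n)$ periods, earning at least $-C\pi^*(P)$ in each;*
2. *it earns at least $(\rho-\varepsilon)\pi^*(P)$ in every later period.*

### 3.3 Long-run profit of a Bayesian firm

A *prior* is a Borel probability on the state space, under locally uniform convergence, with $\mathbb E\pi^*<\infty$. A strategy is *Bayes-optimal* if it maximizes the expectation of $\Pi$.

**Theorem 2.**

1. *For any $n$, $\delta$ and prior on $\Omega_n$, flow profit under any Bayes-optimal strategy converges almost surely to a limit $\pi^\infty$. Almost surely,*
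$$\pi^\infty\ \ge\ G(\Omega_n,\delta)\cdot\mathbb E[\pi^*\mid\text{the entire path}].$$
2. *For each $\varepsilon>0$ there is $c>0$ such that, for all large $n$, some finitely supported prior on $\Omega_n$ has the following property. If $1/(1-\delta)\le e^{cn}$, Bayes-optimal strategies exist. Under each of them, almost surely, the firm's belief never changes and it earns at most $(\rho+\varepsilon)\pi^*$ in every period.*

Together with Theorem 1, this shows that under (1) the infimum of $\mathbb E\pi^\infty/\mathbb E\pi^*$, over priors and Bayes-optimal strategies, converges to $\rho$. The firm in part 2 is certain that better prices exist. It does not look for them, because each informative experiment is costly and very unlikely to succeed.

### 3.4 Explanations and remarks

#### 3.4.1 An auxiliary objective

The two-bundle strategy is gradient ascent in $x$ and descent in $w$ on
$$H(w,x)=u(q^+)-u(q^-)+\frac M2|w|^2-\omega\,w\cdot x .$$
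The first two terms are what consumers would pay to move from the small bundle to the large one. Let
$$s_-=\frac{3k+1}{(k+1)^2},\qquad s_+=\frac{k(k+3)}{(k+1)^2}=\lambda s_- .$$

**Lemma 1.** *Let $P\in\Omega_n$. On $\mathbb R^n_+\times\mathbb R^n_+$:*

1. *$H$ is convex in $w$ and concave in $x$;*
2. *$H(w,x)\ge\omega\, r(x)$;*
3. *$H(\rho_0x/2,\,x)=\int_{s_-}^{s_+}r(sx)\,\frac{ds}s$.*

By part 1, gradient steps find an approximate saddle point at a speed that does not depend on $n$. By part 2, the saddle value is at least $\omega\pi^*$. By part 3, it is at most $\ln\lambda$ times the best profit on the ray through the saddle point's $x$. Some bundle on that ray therefore earns $\omega\pi^*/\ln\lambda=\rho\pi^*$ or more.

#### 3.4.2 Learning the prices of a bundle

The gradient of $H$ involves $P$, whereas the firm observes $D$. The difficulty is that an unsold product reveals only an upper bound on its marginal utility. This is the only reason the number of experiments depends on $n$. Let $S=|D(0)|$.

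**Lemma 2.** *Let $P\in\Omega_n^0$ and $\eta\in(0,1)$. Given $S$ and any $q\ge0$ with $|q|\le2\kappa S$, the firm can find a vector within $\eta S$ of $P(q)$ in $O(\eta^{-2}\ln^2(2n))$ periods, using prices of norm $O(S)$.*

#### 3.4.3 Why no strategy does better

Let $e=(1,\dots,1)/\sqrt n$ and $q_\perp=q-(e\cdot q)e$. Put $m=\lfloor n/2\rfloor$. Let $Z$ be the set of vectors with
$$(z_{2j-1},z_{2j})=\pm(1,-1)/\sqrt{2m}\qquad(j=1,\dots,m),$$
and with $z_n=0$ if $n$ is odd. Each $z\in Z$ is a unit vector orthogonal to $e$. It splits the paired products into two groups.

**Lemma 3.** *Let $(\Omega,R)$ be $(\Omega_n,\rho)$ or $(\Omega^0_n,\rho_0)$. There are $\theta_0\in(0,1/2)$, $\gamma\in(0,1]$ and $n_0\ge2$, depending only on $\kappa$, such that the following holds. For $0<\theta\le\theta_0$ and $n\ge n_0$, there are states $P_0$ and $(P_z)_{z\in Z}$ in $\Omega$ with these properties:*

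1. *$P_0(e)=e$, and $q\cdot P_0(q)\le1-|q_\perp|^2/k$ for all $q\ge0$;*
2. *$P_z(q)=P_0(q)$ unless both $z\cdot q>\theta|q_\perp|$ and $|q_\perp|>\gamma\theta$;*
3. *$1/R-C\theta\le\pi^*(P_z)\le\kappa$.*

In state $P_0$, it is optimal to charge the same price for every product, which earns 1. In state $P_z$, the firm can earn nearly $1/R$ by discounting one group and marking up the other. But it sees no trace of this unless its sales are already correlated with $z$. For a random $z$, that has exponentially small probability.

For $\Omega_n$, the construction is designed to make Lemma 1 tight. Profit under $P_0$ is constant along the ray through $e$, over a range of scales with ratio $\lambda$.

#### 3.4.4 Remark: guarantees in levels

Suppose the firm knows that $\pi^*\ge v>0$ and maximizes the worst case of $\Pi$ over such states in $\Omega_n$. Under (1), its value converges to $\rho v$.

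The lower bound follows from Theorem 1. For the upper bound, replacing $P(q)$ by $cP(q/c)$ preserves both assumptions and multiplies profits by $c^2$. Apply this to the states in Lemma 3 with $c^2=v/(1/\rho-C\theta)$, and use inequality (7) in Appendix A.

## 4 Weakening what the firm knows

Assumption 2 makes cross-price effects symmetric. A firm may be unwilling to assume this, for instance because of income effects.

Define the *linear strategy*, in the original units, by $p_1=0$ and
$$p_{t+1}=\frac{k\,p_t+q_t/\sqrt{\underline\tau\,\overline\tau}}{k+1}.$$
Each product is repriced using only its own last price and sales. Like Malladi's rule, this one moves along the line of slope $\underline\tau$ through the last observation. His rule stops where quantity divided by price equals $|\underline\tau|$. Ours stops where it equals $\sqrt{\underline\tau\,\overline\tau}$.

**Theorem 3.** *There is a constant $C$ such that, for all $n\ge1$ and $\delta\in(0,1)$,*
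$$\rho_0-C(1-\delta)\ \le\ G(\Omega^0_n,\delta)\ \le\ \rho_0+C\Big[\frac1n\ln\frac{2n}{1-\delta}\Big]^{1/2}.$$
*The linear strategy attains the lower bound and never prices below cost. Theorem 2 also holds with $(\Omega_n^0,\rho_0)$ in place of $(\Omega_n,\rho)$.*

So under (1), a firm that knows only Assumption 1 gains nothing in its limiting guarantee from memory or from estimating cross-price effects. The improvement from $\rho_0$ to $\rho$ is due entirely to symmetry.

Our upper bounds allow cross-price effects of either sign. If goods are known to be gross substitutes, the lower bounds still apply, but we have not determined whether they remain sharp.

## 5 Related literature

The closest paper is Malladi (2025). We take from it the slope bounds and the question of what share of monopoly profit they secure. Its Proposition 5 answers that question for one product and one strategy. We optimize over all strategies when there are many products. Other single-product guarantees in terms of shares include Cohen, Perakis and Pindyck (2021), for a static rule, and Tang, Wang and Zhang (2026), for binary purchase feedback.

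Rothschild (1974), McLennan (1984), Easley and Kiefer (1988) and Aghion et al. (1991) study whether Bayesian experimentation leads to an optimal action. The first part of Theorem 2 uses martingale arguments familiar from this literature. Our contribution is the size of the worst-case loss.

In computer science, Roth, Ullman and Wu (2016) maximize multiproduct profit with polynomially many demand observations when utility is homogeneous, which makes profit concave in quantities. They induce target bundles by a price adjustment process, and Lemma 2 builds on that idea. Ji, Mehta and Telgarsky (2018) allow nonconcave profit when utility and cost are separable across goods. That paper and Roth et al. (2017) also treat welfare maximization. We assume two-sided slope bounds, but neither separability nor concave profit. We know of no earlier sharp guarantee for this class.

Several tools are borrowed. Obtaining a logarithmic share of surplus by searching over one scalar is familiar from Balcan, Blum and Mansour (2008). Optimizing an auxiliary objective to reach an optimal approximation ratio is the method of Filmus and Ward (2014) for submodular functions; Pedramfar and Aggarwal (2026) give recent continuous analogues. The gradient estimate in Proposition 1 is that of Zinkevich (2003). Hiding a random direction or partition behind a symmetric instance follows Nemirovski and Yudin (1983) and Vondrák (2013). The function $H$ and the demand systems that match it are, to our knowledge, new.

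## References

Aghion, P., P. Bolton, C. Harris, and B. Jullien, "Optimal learning by experimentation," *Review of Economic Studies*, 1991, 58 (4), 621–654.

Balcan, M.-F., A. Blum, and Y. Mansour, "Item pricing for revenue maximization," *ACM Conference on Electronic Commerce*, 2008.

Cohen, M. C., G. Perakis, and R. S. Pindyck, "A simple rule for pricing with limited knowledge of demand," *Management Science*, 2021, 67 (3), 1608–1621.

Easley, D. and N. M. Kiefer, "Controlling a stochastic process with unknown parameters," *Econometrica*, 1988, 56, 1045–1064.

Filmus, Y. and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM Journal on Computing*, 2014, 43 (2), 514–542.

Hoeffding, W., "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 1963, 58, 13–30.

Ji, Z., R. Mehta, and M. Telgarsky, "Social welfare and profit maximization from revealed preferences," *Conference on Web and Internet Economics*, 2018. arXiv:1711.02211.

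Malladi, S., "Guarantees in price experimentation," CMS-EMS Discussion Paper 1613, Northwestern University, 2025.

McLennan, A., "Price dispersion and incomplete learning in the long run," *Journal of Economic Dynamics and Control*, 1984, 7 (3), 331–347.

Moreau, J.-J., "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, 1965, 93, 273–299.

Nemirovski, A. S. and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

Pedramfar, M. and V. Aggarwal, "$\gamma$-weakly $\theta$-up-concavity: A unified framework for non-convex optimization beyond DR-submodular and OSS functions," arXiv:2602.13506, 2026.

Roth, A., A. Slivkins, J. Ullman, and Z. S. Wu, "Multidimensional dynamic pricing for welfare maximization," *ACM Conference on Economics and Computation*, 2017. arXiv:1607.05397.

Roth, A., J. Ullman, and Z. S. Wu, "Watch and learn: Optimizing from revealed preferences feedback," *ACM Symposium on Theory of Computing*, 2016. arXiv:1504.01033.

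Rothschild, M., "A two-armed bandit theory of market pricing," *Journal of Economic Theory*, 1974, 9 (2), 185–202.

Tang, W., Y. Wang, and M. Zhang, "Pricing query complexity of multiplicative revenue approximation," arXiv:2602.10483, 2026.

Vondrák, J., "Symmetry and approximability of submodular maximization problems," *SIAM Journal on Computing*, 2013, 42 (1), 265–304.

Zinkevich, M., "Online convex programming and generalized infinitesimal gradient ascent," *International Conference on Machine Learning*, 2003.

## A Proofs

**Preliminaries.** Let $\mu=(k+1/k)/2$. Direct calculation gives $1<\lambda<k$ and
$$\mu-1=\frac{M\omega}2,\qquad \mu+1=\frac{M}{2\omega}=\frac2{\rho_0},\qquad M\rho_0=4\omega .$$
Write $\Delta$ for a difference between two points. Assumption 1 reads $|\Delta P+\mu\Delta q|\le\frac M2|\Delta q|$. It implies
$$|\Delta P|\le k|\Delta q|,\qquad -k|\Delta q|^2\le\Delta P\cdot\Delta q\le-|\Delta q|^2/k. \tag{2}$$

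The conditions defining $D(p)$ say that $q$ is a fixed point of $q\mapsto\big(q+(P(q)-p)/\mu\big)_+$. This map is a contraction of $\mathbb R^n_+$ with modulus $M/(2\mu)<1$. So demand exists and is unique.

The vector $p-P(D(p))$ is nonnegative and orthogonal to $D(p)$. Hence, for two price vectors, $\Delta p\cdot\Delta D\le\Delta P\cdot\Delta D\le-|\Delta D|^2/k$. Expanding the square gives
$$|\Delta p+\Delta D/k|^2\le|\Delta p|^2-|\Delta D|^2/k^2. \tag{3}$$
In particular, $D$ is $k$-Lipschitz.

Let $q^0=D(0)$. Then $P(q^0)\le0\le P(0)$, so $|P(0)|\le|P(0)-P(q^0)|\le kS$. Since $q^0\cdot P(q^0)=0$, (2) gives $r(q^0/2)\ge S^2/(4k)$. It also gives $r(q)\le q\cdot P(0)-|q|^2/k$. So $r$ has a maximizer $q^*$, and
$$0<|P(0)|\le kS,\qquad |q^*|\le k|P(0)|\le\kappa S,\qquad \frac{S^2}{4k}\le\pi^*\le\frac k4|P(0)|^2. \tag{4}$$

**Proof of Lemma 1.** By (2), $u+\frac k2|q|^2$ is convex and $u+\frac1{2k}|q|^2$ is concave.

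*Part 1.* As functions of $w$, both $u(q^+)+\frac k2|w|^2$ and $-u(q^-)-\frac1{2k}|w|^2$ are convex. Their sum differs from $H$ by a term linear in $w$. As functions of $x$, both
$$u(q^+)+\frac{k|x|^2}{2(k+1)^2}\qquad\text{and}\qquad-u(q^-)-\frac{k|x|^2}{2(k+1)^2}$$
are concave. Their sum differs from $H$ by a term affine in $x$.

*Part 2.* We have $q^+-x=w-\frac{x}{k+1}$ and $q^--x=w-\frac{kx}{k+1}$. Expanding around $x$,
$$u(q^+)\ge u(x)+P(x)\cdot(q^+-x)-\frac k2\Big|w-\frac x{k+1}\Big|^2,$$
$$u(q^-)\le u(x)+P(x)\cdot(q^--x)-\frac1{2k}\Big|w-\frac{kx}{k+1}\Big|^2.$$
Subtract, and use $q^+-q^-=\omega x$. The terms in $|x|^2$ cancel, leaving
$$u(q^+)-u(q^-)\ge\omega\, r(x)-\frac M2|w|^2+\omega\,w\cdot x.$$

*Part 3.* At $w=\rho_0x/2=2\omega x/M$, the last two terms of $H$ cancel and $q^\pm=s_\pm x$. Finally, $\frac{d}{ds}u(sx)=r(sx)/s$. $\square$

**Proof of Lemma 2.** Let $N=\lfloor\log_4n\rfloor+1$ and $\chi=\eta S/(3k\sqrt N)$. The firm works in rounds. It keeps a set $A$ of products whose coordinate has not yet been estimated. Initially $A$ contains all products.

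In a round with $A\ne\emptyset$, the target bundle is
$$v=q+2\chi\,\mathbf 1_A/\sqrt{\#A}.$$
Starting at $p=0$, the firm posts $p$ and updates it to $p+(D(p)-v)/k$, until it observes $|D(p)-v|\le\chi$.

Apply (3) to $p$ and $P(v)$, recalling that $D(P(v))=v$. Each update lowers $|p-P(v)|^2$ by at least $\chi^2/k^2$. By (2) and (4), $|P(v)|=O(S)$. So the round lasts $O(N/\eta^2)$ periods, and every posted price has norm at most $2|P(v)|$.

At the round's last price $p$, each unsold product in $A$ contributes at least $4\chi^2/\#A$ to $|D(p)-v|^2\le\chi^2$. So at most a quarter of $A$ is unsold. For each product $i\in A$ that sells, the firm records $\hat P_i=p_i=P_i(D(p))$ and removes $i$ from $A$.

Since $|D(p)-q|\le3\chi$, the coordinates recorded in one round differ from those of $P(q)$ by a vector of norm at most $3k\chi$. Because $4^N>n$, the set $A$ is empty after at most $N$ rounds. Hence $|\hat P-P(q)|^2\le N(3k\chi)^2=\eta^2S^2$. The total time is $O(N^2/\eta^2)$. $\square$

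**Proof of Proposition 1.** Fix $\eta\in(0,1)$. The firm posts $p=0$ and learns $S$. Let $B=\{x\in\mathbb R^n_+:|x|\le\kappa S\}$. The gradients of $H$ are
$$\nabla_wH=P(q^+)-P(q^-)+Mw-\omega x,\qquad \nabla_xH=\frac{kP(q^+)-P(q^-)}{k+1}-\omega w .$$
On $B\times B$ they have norm $O(S)$, and $|q^\pm|\le2\kappa S$. Two applications of Lemma 2 estimate each gradient to within $2\eta S$.

*Step 1: proportions.* Let $L=\lceil\eta^{-2}\rceil$ and $w_1=x_1=0$. For $j=1,\dots,L$, let $g^w_j$ and $g^x_j$ be the estimated gradients at $(w_j,x_j)$, and set
$$w_{j+1}=\operatorname{proj}_B(w_j-\eta g_j^w),\qquad x_{j+1}=\operatorname{proj}_B(x_j+\eta g_j^x).$$
Projection does not increase the distance to any $w\in B$, so
$$g_j^w\cdot(w_j-w)\le\frac{|w_j-w|^2-|w_{j+1}-w|^2}{2\eta}+\frac\eta2|g_j^w|^2 .$$
The analogous bound holds for $g_j^x\cdot(x-x_j)$. By part 1 of Lemma 1,
$$H(w_j,x)-H(w,x_j)\le\nabla_xH(w_j,x_j)\cdot(x-x_j)+\nabla_wH(w_j,x_j)\cdot(w_j-w).$$
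Replacing the gradients by their estimates changes the right side by $O(\eta)S^2$. Averaging over $j$ and telescoping gives, for all $w,x\in B$,
$$\frac1L\sum_{j=1}^L\big[H(w_j,x)-H(w,x_j)\big]\le C\eta S^2. \tag{5}$$

Let $\bar x$ be the average of $x_1,\dots,x_L$. Take $x=q^*$ and $w=\rho_0\bar x/2$ in (5); both lie in $B$. By part 2 of Lemma 1, $H(w_j,q^*)\ge\omega\pi^*$. By concavity, the average of $H(w,x_j)$ is at most $H(w,\bar x)$. Part 3 now gives
$$\omega\pi^*-C\eta S^2\le H(\rho_0\bar x/2,\bar x)\le\ln\lambda\cdot\max_{s\in[s_-,s_+]}r(s\bar x). \tag{6}$$

*Step 2: scale.* Take a grid of $O(1/\eta)$ points in $[s_-,s_+]\subset[0,2]$ with mesh at most $\eta$. For each grid point $s$, the firm estimates $P(s\bar x)$ by Lemma 2 and posts the estimate. It then repeats the most profitable of these prices forever.

For every $s\in[s_-,s_+]$, one of these prices is within $O(\eta)S$ of $P(s\bar x)$. On prices of norm $O(S)$, the function $p\cdot D(p)$ is $O(S)$-Lipschitz and has absolute value $O(S^2)$. By (6) and $S^2\le4k\pi^*$, the final profit is at least $(\rho-C\eta)\pi^*$, and every earlier profit is at least $-C\pi^*$.

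Lemma 2 is used $O(\eta^{-2})$ times. Taking $\eta$ to be a small enough multiple of $\varepsilon$ completes the proof. $\square$

**Proof of Lemma 3.**

*Case 1: $(\Omega,R)=(\Omega_n,\rho)$.*

*Step 1: a way to generate states.* For a convex $h:\mathbb R^n\to\mathbb R$, let
$$\tilde h(q)=\min_y\Big\{h(y)+\frac M2|q-y|^2\Big\}.$$
We use the following standard facts (Moreau, 1965). Each $q$ has a unique representation $q=y+\zeta/M$ with $\zeta\in\partial h(y)$. The function $\tilde h$ is differentiable, and $\nabla\tilde h(q)=\zeta$.

Define $P^h(q)=\zeta-kq$, the gradient of $\tilde h(q)-\frac k2|q|^2$. Since $\Delta\zeta\cdot\Delta y\ge0$, we have $|\Delta\zeta|^2\le M\Delta\zeta\cdot\Delta q$. Therefore
$$|\Delta P^h+\mu\Delta q|=\Big|\Delta\zeta-\frac M2\Delta q\Big|\le\frac M2|\Delta q|.$$
So the restriction of $P^h$ to $\mathbb R^n_+$ lies in $\Omega_n$ whenever $P^h(0)$ is nonnegative and nonzero.

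*Step 2: a one-product demand curve.* Let $x_1=\lambda^{-1/2}$ and $x_2=\lambda^{1/2}$. Let $f(x)=1/x$ on $[x_1,x_2]$, and extend $f$ to $\mathbb R$ by its tangent lines at the endpoints. Then $xf(x)\le1$ everywhere, $f(1)=1$, $f(0)=2\sqrt\lambda$, and $f'\in[-\lambda,-1/\lambda]$. Put
$$\xi(x)=f(x)+kx,\qquad Y(x)=x-\frac{\xi(x)}M=-\frac{f(x)+x/k}{M}.$$
As $\lambda<k$, both are increasing bijections of $\mathbb R$. So there is a differentiable convex $g:\mathbb R\to\mathbb R$ with $g'(Y(x))=\xi(x)$.

Let $a=(x_1+kx_2)/(k+1)$, $Y_1=Y(x_1)$ and $\xi_2=\xi(x_2)$. Using $x_1x_2=1$,
$$\xi_2=(k+1)a,\qquad Y_1+\xi_2/M=a,\qquad x_2-x_1=\omega a .$$
The last identity follows from $\lambda-1=\frac{k^2-1}{3k+1}$ and $1+k\lambda=\frac{(k+1)^3}{3k+1}$.

Define
$$J=\max_{y\in\mathbb R}\{g(Y_1)+\xi_2(y-Y_1)-g(y)\}.$$
The maximum is attained at $y=Y(x_2)$, so
$$J=\frac1M\int_{x_1}^{x_2}\Big(\xi_2-\frac1x-kx\Big)\Big(\frac1{x^2}-\frac1k\Big)dx>0 .$$
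The terms containing $\xi_2$ integrate to $\xi_2(1-1/k)(x_2-x_1)=Ma(x_2-x_1)$. The other terms give $-\int_{x_1}^{x_2}(x^{-3}-x+M/x)\,dx=-M\ln\lambda$. Hence
$$J=\omega a^2-\ln\lambda=\omega\,(a^2-1/\rho).$$

*Step 3: the states.* Define $b>0$ by $(1-2\theta)\omega b^2=J$. Let $b_1=(k-1)b$ and $b_2=b/(k+1)$. Then $b_1b_2=\omega b^2$ and $b_2+b_1/M=b$. Put
$$h_0(y)=g(e\cdot y)+\theta b_1|y_\perp|,$$
$$\ell_z(y)=g(Y_1)+\theta b_1b_2+\xi_2(e\cdot y-Y_1)+b_1(z\cdot y-b_2),$$
and $h_z=\max\{h_0,\ell_z\}$. Let $P_0=P^{h_0}$ and $P_z=P^{h_z}$.

*Step 4: property 1.* Fix $q$ and let $x=e\cdot q$. Write $q=y+\zeta/M$ with $\zeta\in\partial h_0(y)$. The component along $e$ gives $e\cdot y=Y(x)$ and $e\cdot\zeta=\xi(x)$. Thus $e\cdot P_0(q)=f(x)$. For the bundle $xe$, the representation is $y=Y(x)e$ and $\zeta=\xi(x)e$, so $P_0(xe)=f(x)e$. In particular $P_0(e)=e$ and $P_0(0)=2\sqrt\lambda\,e$. By (2),
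$$q\cdot P_0(q)=xf(x)+q_\perp\cdot\big(P_0(q)-P_0(xe)\big)\le1-|q_\perp|^2/k .$$

*Step 5: property 2.* Keep the representation of $q$ from Step 4. If $\ell_z(y)\le h_0(y)$, then $h_z\ge h_0$ with equality at $y$. So $\zeta\in\partial h_z(y)$, and $P_z(q)=P_0(q)$.

Otherwise, the definition of $J$ and the identity $J=(1-2\theta)b_1b_2$ give
$$0<\ell_z(y)-h_0(y)\le b_1\big(z\cdot y-\theta|y_\perp|-\theta b_2\big).$$
Then $z\cdot y>\theta|y_\perp|$ and $|y_\perp|\ge z\cdot y>\theta b_2$. Also $\zeta_\perp=\theta b_1y_\perp/|y_\perp|$, so $q_\perp$ is $y_\perp$ times a scalar larger than one. Property 2 follows with $\gamma=\min\{1,\sqrt{J/\omega}/(k+1)\}\le b_2$.

In particular $P_z(0)=2\sqrt\lambda\,e$. So $P_z\in\Omega_n$, and (4) gives $\pi^*(P_z)\le k\lambda\le\kappa$.

*Step 6: property 3.* At $y=Y_1e+b_2z$ we have $\ell_z(y)=h_0(y)$. So $\xi_2e+b_1z\in\partial h_z(y)$, and therefore
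$$P_z(ae+bz)=ae-bz .$$
The profit from this bundle is
$$a^2-b^2=a^2-\frac{a^2-1/\rho}{1-2\theta}=\frac1\rho-O(\theta).$$
For small $\theta_0$, the ratio $b/a$ is bounded above by a constant less than one. Each coordinate of $ae+bz$ is at least $a/\sqrt n-b/\sqrt{n-1}$, which is positive once $n_0$ is large. So the bundle is feasible.

*Case 2: $(\Omega,R)=(\Omega_n^0,\rho_0)$.* Let
$$P_0(q)=2e-q,\qquad P_z(q)=P_0(q)+2\omega\varphi(q)\,e,\qquad \varphi(q)=\frac{(z\cdot q-\theta|q_\perp|-\theta)_+}{1+\theta}.$$
Clearly $P_0\in\Omega_n^0$. For $P_z$, the preliminary identities give
$$\Delta P_z+\mu\Delta q=\frac M2\big(\omega\Delta q+(1-\omega^2)\Delta\varphi\,e\big).$$
Let $x=|e\cdot\Delta q|$ and $y=|\Delta q_\perp|$, and note that $|\Delta\varphi|\le y$. By Cauchy–Schwarz, the vector in parentheses has squared norm at most
$$\big(\omega x+(1-\omega^2)y\big)^2+\omega^2y^2\le x^2+(1-\omega^2)y^2+\omega^2y^2=|\Delta q|^2 .$$
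As $P_z(0)=2e$, we have $P_z\in\Omega^0_n$, and (4) gives $\pi^*(P_z)\le k\le\kappa$.

Property 1 holds because $q\cdot P_0(q)=1-|q-e|^2$. Property 2 holds with $\gamma=1$. For property 3, take $a=1/\rho_0$ and $b=\omega a$, so that $1+\omega b=a$. The bundle $ae+bz$ is nonnegative for large $n$. At this bundle $\varphi=b-O(\theta)$, so profit is
$$2a(1+\omega\varphi)-a^2-b^2=a^2-b^2-O(\theta)=1/\rho_0-O(\theta).\qquad\square$$

**Lemma 4.** *Take the states in Lemma 3, draw $z$ uniformly from $Z$, and let $\psi=e^{-\theta^2n/6}$. Fix a deterministic strategy, and let $(p_t,q_t)$ be its path in state $P_0$. Let $E_t$ be the event $P_z(q_t)\ne P_0(q_t)$. Then $\Pr(E_t)\le\psi$, and $E_t$ is empty if $|(q_t)_\perp|\le\gamma\theta$. If none of $E_1,\dots,E_t$ occurs, the paths in states $P_z$ and $P_0$ agree through period $t$.*

*Proof.* The bundle $q=q_t$ does not depend on $z$. If $|q_\perp|\le\gamma\theta$, then $E_t$ is empty by property 2.

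Otherwise, write $z\cdot q=\sum_{j\le m}\epsilon_jc_j$, where the $\epsilon_j$ are independent uniform signs and $c_j=(q_{2j-1}-q_{2j})/\sqrt{2m}$. Here subscripts on $q$ denote coordinates, and $\sum_jc_j^2\le|q_\perp|^2/m$. Hoeffding's (1963) inequality states that such a sum exceeds $v>0$ with probability at most $\exp(-v^2/(2\sum_jc_j^2))$. So $\Pr(z\cdot q>\theta|q_\perp|)\le e^{-\theta^2m/2}\le\psi$.

If $E_t$ does not occur, $q_t$ satisfies the conditions that define demand at $p_t$ in state $P_z$. The last claim follows by induction. $\square$

**Proof of Theorem 1.** *Lower bound.* If the strategy in Proposition 1 experiments for at most $N$ periods, those periods have total weight at most $(1-\delta)N$. So
$$G(\Omega_n,\delta)\ge\rho-\varepsilon-C(1-\delta)\varepsilon^{-4}\ln^2(2n).$$
Take $\varepsilon=[(1-\delta)\ln^2(2n)]^{1/5}$. If this is at least one, the claim follows from $G\ge0$, which holds because the firm can price at cost.

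*Upper bound.* We treat both pairs $(\Omega,R)$. Take the states in Lemma 3 and a deterministic strategy. By Lemma 4, its profit in period $t$ is at most 1, except with probability at most $t\psi$. It is always at most $\kappa$. Since $(1-\delta)\sum_tt\delta^{t-1}=1/(1-\delta)$,
$$\mathbb E_z\,\Pi(\sigma,P_z)\le1+\frac{\kappa\psi}{1-\delta}. \tag{7}$$
Conditioning on the firm's randomization extends (7) to all strategies.

Choose $\theta^2=\frac6n\ln\frac{2n}{1-\delta}$, so that $\psi/(1-\delta)=1/(2n)$. Shrink $\theta_0$ if necessary so that $1/R-C\theta_0\ge1/(2R)$. If $\theta\le\theta_0$ and $n\ge n_0$, every strategy earns in some state $P_z$ a share of at most
$$\frac{1+\kappa/(2n)}{1/R-C\theta}=R+O(\theta).$$
If $\theta>\theta_0$ or $n<n_0$, the claim follows from $G\le1$ by enlarging $C$. $\square$

**Proof of Theorem 2.** We again treat both pairs $(\Omega,R)$.

*Part 1.* Let $\mathcal F_t$ be the firm's information after period $t$. Let $m_0=0$ and $m_t=\max\{0,\pi_1,\dots,\pi_t\}$. Then $m_t$ increases to a limit $m_\infty\le\pi^*$. An optimal strategy has nonnegative expected payoff, so each $\pi_t$ is integrable. Define
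$$W_t=(1-\delta)\sum_{j\ge1}\delta^{j-1}\,\mathbb E[\pi_{t+j}\mid\mathcal F_t].$$
After any history, the firm can earn $m_t$ forever. It can also start afresh with a strategy whose guarantee is arbitrarily close to $G(\Omega,\delta)$. So optimality implies, almost surely,
$$W_t\ge m_t,\qquad W_t\ge G(\Omega,\delta)\,\mathbb E[\pi^*\mid\mathcal F_t]. \tag{8}$$

The first inequality gives
$$\sum_{j\ge1}\delta^{j-1}\mathbb E[m_{t+j}-\pi_{t+j}]\le\sum_{j\ge1}\delta^{j-1}\mathbb E[m_{t+j}-m_t].$$
All terms on the left are nonnegative. Keep only the first, sum over $t\ge0$, and use $\sum_t(m_{t+j}-m_t)\le j\,m_\infty$. This yields
$$\sum_{t\ge1}\mathbb E[m_t-\pi_t]\le\frac{\mathbb E\pi^*}{(1-\delta)^2}<\infty .$$
Hence $\pi_t\to m_\infty$ almost surely.

Finally, $W_t\le\mathbb E[m_\infty\mid\mathcal F_t]$. Combine this with the second inequality in (8) and let $t\to\infty$. Martingale convergence gives $m_\infty\ge G(\Omega,\delta)\,\mathbb E[\pi^*\mid\mathcal F_\infty]$. Conditioning on the path, which determines $m_\infty$, proves the claim.

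*Part 2.* Fix $\theta\le\theta_0$ so small that $\pi^*(P_z)\ge1/(R+\varepsilon)$. Let $c=\theta^2/24$ and $d=\gamma^2\theta^2/k<1$. Take the prior under which the state is $P_z$, with $z$ uniform on $Z$. Posting $e$ forever earns 1 in every state.

Consider a deterministic strategy and its path in state $P_0$. If $|(q_t)_\perp|\le\gamma\theta$ for all $t$, then by Lemma 4 every state produces this same path. The belief never changes, and every flow profit is at most 1.

Otherwise, let $t_0$ be the first period with $|(q_t)_\perp|>\gamma\theta$. Profit before $t_0$ is at most 1. By Lemmas 3 and 4, expected profit is at most $1-d+\kappa\psi$ in period $t_0$, and at most $1+(j+1)\kappa\psi$ in period $t_0+j$. So the expected payoff is at most
$$1+(1-\delta)\delta^{t_0-1}\Big[-d+\frac{\kappa\psi}{(1-\delta)^2}\Big].$$
If $1/(1-\delta)\le e^{cn}$, then $\psi/(1-\delta)^2\le e^{-\theta^2n/12}$. For large $n$ the bracket is negative, and the strategy earns strictly less than 1.

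Thus the optimal value is 1, and it is attained. Any optimal strategy is, with probability one over its own randomization, of the first kind. It learns nothing and earns at most $1\le(R+\varepsilon)\pi^*$ in every period. $\square$

**Proof of Theorem 3.** The upper bound and the Bayesian statements were proved above. It remains to analyze the linear strategy.

In normalized units, it iterates $F(p)=\frac k{k+1}\big(p+D(p)/k\big)$. This map preserves $\mathbb R^n_+$, and by (3) it is a contraction with modulus $k/(k+1)$. Its fixed point $\bar p$ satisfies $D(\bar p)=\bar p$. So $P(\bar p)\le\bar p$, and the profit at $\bar p$ is $|\bar p|^2$.

For any bundle $x\ge0$, Assumption 1 and the identity $(\mu-1)(\mu+1)=M^2/4$ give
$$\begin{aligned}r(x)&\le x\cdot\bar p-\mu\,x\cdot(x-\bar p)+\frac M2|x|\,|x-\bar p|\\&\le x\cdot\bar p-\mu\,x\cdot(x-\bar p)+\frac{\mu-1}2|x|^2+\frac{\mu+1}2|x-\bar p|^2\\&=\frac{\mu+1}2|\bar p|^2=\frac{|\bar p|^2}{\rho_0}.\end{aligned}$$
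Hence $\rho_0\pi^*\le|\bar p|^2\le\pi^*$.

Since $|p_t-\bar p|\le(\frac k{k+1})^{t-1}|\bar p|$ and $D$ is $k$-Lipschitz, we get $\pi_t\ge\rho_0\pi^*-C(\frac k{k+1})^{t-1}\pi^*$. Summing with weights $(1-\delta)\delta^{t-1}$ gives $\Pi\ge(\rho_0-C(1-\delta))\pi^*$. $\square$

## B Quantity experimentation

Suppose instead that the firm chooses $q_t\ge0$, observes $P(q_t)$ and earns $r(q_t)$. Theorem 1 continues to hold, and the factor $\ln^2(2n)$ can be dropped.

For the lower bound, the firm first chooses $q=0$ and uses $|P(0)|/k$ in place of $S$. The bounds in (4) remain valid. It observes the gradients of $H$ directly, so Lemma 2 is not needed, and the proof of Proposition 1 uses only $O(\varepsilon^{-2})$ periods.

For the upper bound, the observations in states $P_z$ and $P_0$ again agree until some event $E_t$ occurs. So Lemma 4 and inequality (7) are unchanged.

Malladi shows that price and quantity experimentation can lead a cautious firm to opposite sides of the monopoly price. With many products and under (1), the two instruments have the same limiting guarantee $\rho$.
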